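\documentclass[a4paper]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}{Fact}
\renewcommand{\thefact}{A.\arabic{fact}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Structure Entropy and the Mixing Time of Resistor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Pan \cite{LP2018} measure the security of a graph $G$ by the index $\theta(G)=1-\HH^2(G)/\HH^1(G)$, where $\HH^1$ and $\HH^2$ are the one- and two-dimensional structure entropy. They showed that this index is bounded away from $1$ for expanders. Here, we determine how much security a regular graph must give up in order to mix rapidly. Fix $d\geq3$, and let $t_*=\frac{d}{d-2}\log_{d-1}n$ be the mixing time of Ramanujan graphs on $n$ vertices. Suppose that the continuous-time random walk on a $d$-regular graph is within total variation distance $o(1)$ of uniform, from every start, at time $t_*/x$, where $x=x(n)\in(0,1)$ is bounded away from $1$. We show that
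$$\HH^2(G)\geq(1-o(1))\Big(\log_2\log_2n+2F(x)\sqrt{\log_2(d-1)\cdot\log_2n}\Big),$$
where $F(x)=1.5669\ldots\cdot x$ for $x\leq0.7153\ldots$, and $F(x)=\sqrt{-\ln(1-x)}$ otherwise. We construct graphs attaining the bound for every such $x$, with $n$ between any two consecutive large powers of $2$. In particular, a $d$-regular graph can have security index $1-o(1)$ and mix asymptotically as fast as a Ramanujan graph, while the fastest $d$-regular graphs with the optimal order $\HH^2(G)=O(\log\log n)$ mix in time $\Theta(\log^{3/2}n/\log\log n)$. Finally, for all connected graphs of maximum degree $d=n^{o(1)}$, regular or not, we show that $1-\theta(G)=\Omega(\sqrt{\log_dn}/t_{\rm mix})$.
\end{abstract}

\section{Introduction}

Shannon entropy gives a simple reason why a random walk takes time to mix. At equilibrium, the position of the walk on a regular graph with $n$ vertices carries $\log_2n$ bits, and the walk has to produce these bits along the way. In a $d$-regular graph this takes time at least $(1-o(1))t_*$, where
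\begin{equation}\label{eq:tstar}
t_*=t_*(n)=\frac{d}{d-2}\log_{d-1}n .
\end{equation}
Random regular graphs \cite{LS2010} and non-bipartite Ramanujan graphs \cite{LuP2016} mix in time $(1+o(1))t_*$. In this sense they are optimal communication networks.

Li and Pan \cite{LP2016} used the same walk to define the structure entropy of a graph. In \cite{LP2018} they built on it a theory of resistance to virus attacks, in which a network is secure if its two-dimensional structure entropy $\HH^2(G)$ is small compared with $\HH^1(G)$. Every connected simple graph has $\HH^2(G)=\Omega(\log\log n)$. They showed that complete binary trees and square grids attain this order, and so have security index $\theta(G)=1-o(1)$. In the other direction, they showed that $1-\theta(G)$ is at least the conductance $\Phi(G)$, which rules out expanders.

Trees and grids, however, have mixing time of order $n$. Since Li and Pan motivate their theory by the design of communication networks, one should ask how far their results extend toward each other. How fast can a graph with $\HH^2(G)=O(\log\log n)$ mix? Does the obstruction for expanders apply to all graphs that mix as fast as expanders? Their conductance bound gives only $\HH^2(G)=\Omega(\log n/t_{\rm mix})$. For bounded degree this says nothing new, because then $t_{\rm mix}=\Omega(\log n)$.

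In the present paper, we answer both questions. For $d$-regular graphs that mix in time $T\geq(1+\delta)t_*$, with $d\geq3$ and $\delta>0$ fixed, the least possible $\HH^2(G)$ has order
$$\log\log n+\frac{\log^{3/2}n}{T},$$
and we find it up to a factor $1+o(1)$ (Theorems \ref{thm:lower} and \ref{thm:upper}). The formula changes at $T\approx1.398\,t_*$. Below that time, our extremal graphs consist of modules of one size, $2^{\Theta(\sqrt{\log n})}$. Above it, such modules form only a core, and the remaining vertices lie in pockets of size $O(\log n)$. Large modules cannot be avoided. A graph that achieves structure entropy $O(\log\log n)$ with modules of polylogarithmic volume alone needs time $\log^{2-o(1)}n$ to mix, whereas a core of vanishing relative volume lowers the exponent to $3/2$.

Several earlier ideas enter the proofs. A module with $2^h$ vertices can supply only about $h$ bits each time it is left. This principle underlies lower bounds for permuting data in external memory \cite{AV1988} and across chips with few pins \cite{C1993}. Those bounds concern modules of a prescribed size. Structure entropy allows all sizes at once, and to obtain the sharp constant we must also control how long the walk stays in a module. For this we use the staying-probability inequality of Oveis Gharan and Trevisan \cite{OT2012}.

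That sparse cuts can coexist with linear growth of entropy is known from the lamplighter groups of Kaimanovich and Vershik \cite{KV1983}. Mixing at the time when the entropy reaches $\log n$ has been proved for many random graphs. The closest to ours are graphs with an added random matching, studied by Hermon, Sly and Sousi \cite{HSS2022} and, for matchings of small weight, by Baran, Hermon, \v{S}arkovi\'c and Sousi \cite{BHSS2023}. These works analyze a given model, while we optimize over all graphs. Our construction is an abelian lift, as in \cite{ACKM2019,JMOPT2021}, but only a vanishing fraction of the edges receive labels. We analyze it with the leftover hash lemma \cite{ILL1989}, in the spirit of the entropic method for random abelian Cayley graphs \cite{HO2021}, and with the reduction to non-backtracking walks from \cite{LS2010,LuP2016}.

Section \ref{sec:def} gives the definitions. Section \ref{sec:general} proves a lower bound for arbitrary graphs, and Section \ref{sec:regular} proves the sharp bound for regular graphs. Section \ref{sec:model} constructs the graphs that attain it. Section \ref{sec:fastest} draws the consequences for resistor graphs, and Section \ref{sec:con} concludes. The appendices contain the standard tools and the probabilistic estimates for the construction.

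\section{Structure Entropy and Mixing of Graphs}\label{sec:def}

Throughout, $G=(V,E)$ is a connected simple graph with $n\geq2$ vertices and $m$ edges, and $\log$ means $\log_2$. The volume $\vol(S)$ of a set of vertices is the sum of their degrees.

\subsection{Structure entropy and security index}

A {\it coding tree} of $G$ is a rooted tree whose nodes are nonempty subsets of $V$, such that the root is $V$, the children of a node partition it, and the leaves are singletons.

\begin{definition} (Structure entropy and security index, Li and Pan \cite{LP2016,LP2018})
For a coding tree $\mathcal T$, let
$$\HH^{\mathcal T}(G)=\sum_{\alpha\neq{\rm root}}\frac{g_\alpha}{2m}\log\frac{\vol(\alpha^-)}{\vol(\alpha)},$$
where $\alpha^-$ is the parent of $\alpha$, and $g_\alpha$ is the number of edges leaving $\alpha$.
\begin{enumerate}
\item[(1)] $\HH^K(G)$ is the minimum of $\HH^{\mathcal T}(G)$ over the coding trees of height at most $K$.
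\item[(2)] The security index of $G$ is $\theta(G)=1-\HH^2(G)/\HH^1(G)$. If $\theta(G)\geq\theta$, then $G$ is an $(n,\theta)$-resistor graph.
\end{enumerate}
\end{definition}

Thus $\HH^1(G)$ is the entropy of the stationary distribution $\pi(v)=\deg(v)/2m$. A tree of height $2$ amounts to a partition $\PP=\{V_j\}$ into {\it modules}, and we write $\HH^\PP(G)$ and $g_j$ accordingly. If $G$ is $d$-regular, put
$$\pi_j=\frac{|V_j|}{n},\qquad h_j=\log|V_j|,\qquad\phi_j=\frac{g_j}{d|V_j|}.$$
Then $\HH^1(G)=\log n$, and
\begin{equation}\label{eq:cost}
\HH^\PP(G)=\sum_j\pi_jc_j,\qquad c_j=h_j+\phi_j(\log n-h_j)\geq\max\{h_j,\ \phi_j\log n\}.
\end{equation}

\subsection{Mixing time}

Let $(X_t)_{t\geq0}$ be the walk that jumps at rate $1$ to a uniformly random neighbor. Let $P_t$ be its transition matrix, and let $\|\cdot\|$ denote total variation distance.

\begin{definition} (Mixing)
Let $\Delta_G(t)=\max_v\|P_t(v,\cdot)-\pi\|$, which is non-increasing in $t$. A sequence of graphs with $n\to\infty$ mixes in time $T$ if $\Delta_G(T)\to0$. We write $t_{\rm mix}$ for the least $t$ with $\Delta_G(t)\leq1/4$.
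\end{definition}

In Sections \ref{sec:def}--\ref{sec:regular}, the starting vertex $X_0$ has distribution $\pi$.

\begin{lemma}\label{lem:fano}
If $\Delta_G(t)\leq\varepsilon$, then $H(X_t|X_0)\geq\HH^1(G)-\varepsilon\log n-1$.
\end{lemma}

\begin{proof}
Given $X_0$, couple $X_t$ with a vertex of distribution $\pi$ so that the two differ with probability at most $\varepsilon$. Then apply Fano's inequality.
\end{proof}

\subsection{The price of speed}

For $d\geq3$ we write
$$\beta=\log(d-1),\qquad\nu=\frac{d-2}{d},\qquad\text{so that}\quad t_*=\frac{\log n}{\nu\beta}.$$

\begin{definition}\label{def:price} (Price of speed)
Let $u_0=1.1209\ldots$ be the positive root of $e^{u^2}=1+2u^2$. Let $x_0=1-e^{-u_0^2}=0.7153\ldots$ and $\kappa=u_0/x_0=1.5669\ldots$. Define
$$F(x)=\begin{cases}\kappa x,&0\leq x\leq x_0,\\ \sqrt{-\ln(1-x)},&x_0\leq x<1,\end{cases}
\qquad\CC_d(n,x)=\log\log n+2F(x)\sqrt{\beta\log n}.$$
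\end{definition}

\begin{lemma}\label{lem:F}
The inverse $\Psi$ of $F$ is increasing and concave on $[0,\infty)$, and $1-e^{-u^2}\leq\Psi(u)\leq u/\kappa$.
\end{lemma}

\begin{proof}
The derivative of $(1-e^{-u^2})/u$ has the sign of $1+2u^2-e^{u^2}$. Hence the line $u/\kappa$ lies above the curve $1-e^{-u^2}$ and is tangent to it at $u_0$. The function $\Psi$ follows the line up to $u_0$ and the curve afterwards. The curve is concave there, since $u_0>1/\sqrt2$.
\end{proof}

On an interval $[0,\bar x]$ with $\bar x<1$, the function $F$ is Lipschitz and at least $\kappa x$. So on such an interval, changing $x$ by a factor $1+O(\eta)$ changes $F(x)$ by a factor $1+O(\eta)$.

\section{Security Index of Rapidly Mixing Graphs}\label{sec:general}

In this section, we give a lower bound that needs no regularity and holds in every dimension.

\begin{lemma}\label{lem:exit} (Coding by exits)
For every partition $\{V_j\}$ of $V$ and every $T>0$,
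$$H(X_T|X_0)\leq\max_j\log(2\vol(V_j))+T\sum_j\frac{g_j}{2m}\log(2\vol(V_j)).$$
\end{lemma}

\begin{proof}
We describe $X_T$ to someone who knows $X_0$, one visit to a module at a time. For a visit to $V_j$, one bit tells whether it is the last visit before time $T$. If so, we name $X_T$, and otherwise we name the edge by which the walk leaves. In both cases there are at most $\vol(V_j)$ choices. The stationary walk traverses each directed edge at rate $1/2m$, so the expected number of exits from $V_j$ is $Tg_j/2m$. The lemma follows from Fact \ref{fac:code}.
\end{proof}

\begin{theorem}\label{thm:general} (Mixing principle for structure entropy)
Let $G$ have maximum degree $d$, let $K\geq1$, and suppose that $\Delta_G(T)\leq\varepsilon$ for some $T>0$. Put $\rho=(\log4m/\log2d)^{1/K}$. Then
\begin{equation}\label{eq:general}
\HH^K(G)\geq\frac{\rho-1}{T}\Big(\HH^1(G)-\varepsilon\log n-1-\frac{\log4m}{\rho}\Big).
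\end{equation}
In particular, if $K$ is fixed and $d=n^{o(1)}$, then
$$\HH^K(G)\geq(1-\varepsilon-o(1))\frac{\log n}{T}(\log_{2d}n)^{1/K},
\qquad1-\theta(G)\geq\Big(\frac34-o(1)\Big)\frac{\sqrt{\log_{2d}n}}{t_{\rm mix}}.$$
\end{theorem}

\begin{proof}
Let $\mathcal T$ be a coding tree of height at most $K$, and put $f(\alpha)=\log(2\vol(\alpha))$. Along a path from the root to a leaf, $f$ falls from $\log4m$ to at most $\log2d$. So some node of the path satisfies $f(\alpha^-)\geq\rho f(\alpha)$. Take the first such node on each path. These nodes form a partition $\PP$ of $V$, and each has $f(\alpha)\leq\log(4m)/\rho$. All terms of $\HH^{\mathcal T}(G)$ are non-negative, so
$$\HH^{\mathcal T}(G)\geq\sum_{\alpha\in\PP}\frac{g_\alpha}{2m}\big(f(\alpha^-)-f(\alpha)\big)\geq(\rho-1)\sum_{\alpha\in\PP}\frac{g_\alpha}{2m}f(\alpha).$$
Lemmas \ref{lem:exit} and \ref{lem:fano} now give (\ref{eq:general}). If $d=n^{o(1)}$, then $\rho\to\infty$, $\log4m\sim\log n$, and $\log(n/d)\leq\HH^1(G)\leq\log n$. The remaining statements follow.
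\end{proof}

\section{Structure Entropy of Rapidly Mixing Regular Graphs}\label{sec:regular}

In this section, we prove the sharp lower bound.

\begin{theorem}\label{thm:lower} (Lower bound on the price of speed)
Fix $d\geq3$ and $\bar x\in(0,1)$. If a sequence of $d$-regular graphs $G$ mixes in time $t_*/x$, where $x\in(0,\bar x]$ may vary along the sequence, then
$$\HH^2(G)\geq(1-o(1))\,\CC_d(n,x).$$
\end{theorem}

Lemma \ref{lem:exit} is wasteful in two ways. It pays for exits that the walk soon retraces, and it pays as much for a short visit as for a long one. We remove the first loss by observing the walk only at multiples of a large constant $r$. We remove the second by describing short visits step by step.

\begin{lemma}\label{lem:visits} (Coding by visits)
For $d\geq3$ and $\eta>0$ there are constants $r,D>0$ and $C\geq e$ with the following properties. Let $G$ be $d$-regular, and let $\PP$ have at least two modules. Put
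$$\psi_j=\Pr[X_r\notin V_j\mid X_0\in V_j],\qquad\psi=\sum_j\pi_j\psi_j,\qquad
\ell_j=\Big\lceil\frac{h_j}{\beta D}\Big\rceil,\qquad y_j=1-(1-\psi_j)^{\ell_j}.$$
Then:
\begin{enumerate}
\item[(1)] $\psi_j\leq D\phi_j$ for every $j$.
\item[(2)] For every integer $k\geq1$,
$$H(X_{kr}|X_0)\leq\HH^\PP(G)+2k\psi\log\frac C\psi+(1+\eta)\,\nu\beta kr\sum_j\pi_jy_j .$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D_r$ be the length of the trajectory up to time $r$ after all backtracking is erased (Fact \ref{fac:tree}). Put $D=\E D_r$ and $a=\beta D$. We choose $r$ below.

For (1). Given $D_r$, the erased trajectory is a uniformly random non-backtracking walk with a uniform start. Each of its steps is therefore a uniformly random directed edge. If $X_0\in V_j$ and $X_r\notin V_j$, then one of these steps leaves $V_j$. Hence $\pi_j\psi_j\leq Dg_j/(dn)=D\pi_j\phi_j$.

For (2). If $v$ and $w$ are at distance $i$, define
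$$\len(v,w)=\beta i+\log\big(2(i+1)(i+2)\big).$$
At most $2(d-1)^i$ vertices are at distance $i$ from $v$, so $\sum_w2^{-\len(v,w)}\leq1$. The distance from $X_0$ to $X_r$ is at most $D_r$, and $D_r/r\to\nu$ in mean. We may thus fix $r$, depending only on $d$ and $\eta$, so that for every $v$,
\begin{equation}\label{eq:step}
\E\big[\max\{a,\len(X_0,X_r)\}\mid X_0=v\big]\leq(1+\eta)\nu\beta r .
\end{equation}
Since $D_r$ is at most a Poisson variable of mean $r$, we also have $\E\,2^{\len(X_0,X_r)}\leq C$ for a constant $C\geq e$.

Extend the stationary walk to negative times, and put $Z_i=X_{ir}$. Call $i$ a {\it change} if $Z_{i-1}$ and $Z_i$ lie in different modules. This has probability $\psi$. The changes in $\{1,\dots,k\}$ cut $\{0,\dots,k\}$ into runs, on each of which $Z$ stays in one module. Given $Z_0$, we describe $Z_k$ as follows.
\begin{enumerate}
\item[(i)] For $i=1,\dots,k$, say whether $i$ is a change, at cost $-\log\psi$ if it is and $-\log(1-\psi)$ otherwise.
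\item[(ii)] Name the last vertex of the first run inside the module $V_j$ of $Z_0$, at cost $h_j$.
\item[(iii)] For each later run $\{i,\dots,i'\}$ in turn, name $Z_i$ at cost $\len(Z_{i-1},Z_i)$. This reveals the module $V_j$ of the run. Then complete the run by (iv).
\item[(iv)] If $i'-i<\ell_j$, name $Z_t$ for $t=i+1,\dots,i'$ at cost $\len(Z_{t-1},Z_t)$ each. Otherwise name only $Z_{i'}$ inside $V_j$, at cost $h_j\leq a\ell_j$.
\end{enumerate}
By Fact \ref{fac:code}, the expected total cost bounds $H(Z_k|Z_0)$.

The expected cost of (i) is at most $k\psi\log(e/\psi)$. That of (ii) is $\sum_j\pi_jh_j\leq\HH^\PP(G)$. By Jensen's inequality, the mean of $\len(Z_{i-1},Z_i)$ given that $i$ is a change is at most $\log(C/\psi)$. So (iii) costs at most $k\psi\log(C/\psi)$ in expectation.

To bound (iv), call $t$ {\it young} if, with $V_j$ the module of $Z_{t-1}$, the vertices $Z_{t-1-\ell_j},\dots,Z_{t-1}$ do not all lie in $V_j$. In a later run $\{i,\dots,i'\}$, the times $i+1,\dots,\min\{i',i+\ell_j\}$ are young. Hence the total cost of (iv) is at most
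$$\sum_{1\leq t\leq k,\ t\text{ young}}\max\{a,\len(Z_{t-1},Z_t)\}.$$
Whether $t$ is young is determined by the walk up to $Z_{t-1}$. By (\ref{eq:step}), this sum has mean at most $(1+\eta)\nu\beta kr\Pr[1\text{ is young}]$.

Finally, let $M_j$ be the principal submatrix of $P_r$ on $V_j$, and let $f$ be the constant unit vector on $V_j$. The matrix $P_r$ is symmetric and positive definite, hence so is $M_j$. As in \cite{OT2012}, the spectral theorem and Jensen's inequality give
$$\Pr[Z_0,\dots,Z_\ell\in V_j\mid Z_0\in V_j]=\langle f,M_j^\ell f\rangle\geq\langle f,M_jf\rangle^\ell=(1-\psi_j)^\ell .$$
Thus $\Pr[1\text{ is young}]\leq\sum_j\pi_jy_j$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $L=\log n$. Let $\PP$ be an optimal partition, and put $\HH=\HH^\PP(G)$. We may assume that $\HH\leq\CC_d(n,x)=O(\sqrt L)$, so $\PP$ has at least two modules. Connectivity gives $\phi_j\geq2^{-h_j}/d$. By (\ref{eq:cost}), every module satisfies
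\begin{equation}\label{eq:loglog}
c_j\geq\max\{h_j,\ 2^{-h_j}L/d\}\geq(1-o(1))\log L .
\end{equation}
If $x\leq L^{-1/2}$, then $\CC_d(n,x)=\log L+O(1)$, and we are done. So assume that $x\geq L^{-1/2}$. Then
\begin{equation}\label{eq:Hsmall}
\HH=O(x\sqrt L\log L).
\end{equation}

Fix a small $\eta>0$, and apply Lemma \ref{lem:visits} with $k=\lceil t_*/(xr)\rceil$. Then $\nu\beta kr=(1+o(1))L/x$. By Lemma \ref{lem:fano}, $H(X_{kr}|X_0)\geq(1-o(1))L$. By (\ref{eq:cost}), $\psi\leq D\HH/L$, and so $\psi\log(C/\psi)=O(\HH\log L/L)=o(x)$. Dividing by $L/x$, we obtain
\begin{equation}\label{eq:speed}
(1-o(1))\,x\leq(1+\eta)\sum_j\pi_jy_j .
\end{equation}

Call a module {\it active} if $L^{0.4}\leq c_j\leq L^{0.6}$. If $c_j>L^{0.6}$, then $y_j\leq1\leq c_jL^{-0.6}$. If $c_j<L^{0.4}$, then
$$y_j\leq\psi_j\ell_j=O(\phi_j(h_j+1))=O(c_j^2/L)=O(c_jL^{-0.6}).$$
By (\ref{eq:Hsmall}), the inactive modules contribute $O(\HH L^{-0.6})=o(x)$ to the sum in (\ref{eq:speed}).

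For an active module, $\psi_j=O(L^{-0.4})$ and $h_j\leq L^{0.6}$. Put $a=\beta D$. The two numbers $h_j+a$ and $\phi_j(L-h_j)$ have sum $c_j+a$, so their product is at most $(c_j+a)^2/4$. Therefore, uniformly over the active modules,
$$-\ell_j\ln(1-\psi_j)\leq(1+o(1))\frac{\phi_j(h_j+a)}{\beta}\leq(1+o(1))\frac{c_j^2}{4\beta L}.$$
By Lemma \ref{lem:F}, $y_j\leq\Psi\big((1+o(1))c_j/(2\sqrt{\beta L})\big)$.

Let $\HH_0$ be the sum of $\pi_jc_j$ over the active modules. Since $\Psi$ is concave and $\Psi(0)=0$, Inequality (\ref{eq:speed}) gives, for large $n$,
$$(1-\eta)x\leq\Psi\Big((1+o(1))\frac{\HH_0}{2\sqrt{\beta L}}\Big),
\qquad\text{that is,}\qquad\HH_0\geq(2-o(1))F((1-\eta)x)\sqrt{\beta L}.$$
Each active module satisfies $c_j\geq(1-o(1))(\log L+c_j)$, and each inactive module satisfies (\ref{eq:loglog}). Averaging with the weights $\pi_j$ gives $\HH\geq(1-o(1))(\log L+\HH_0)$. Since $F((1-\eta)x)=(1-O(\eta))F(x)$ and $\eta$ is arbitrary, the theorem follows.
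\end{proof}

\section{Structure Entropy and Mixing of the Networks of the Core--Pocket Model}\label{sec:model}

In this section, we show that Theorem \ref{thm:lower} cannot be improved at any speed.

\begin{theorem}\label{thm:upper} (Optimal networks)
Fix $d\geq3$ and $\bar x\in(0,1)$, and let $x=x(L)\in(0,\bar x]$ be arbitrary. For every large integer $L$, there is a connected simple $d$-regular graph $G$ with $2^L\leq n<2^{L+1}$ such that, as $L\to\infty$,
\begin{enumerate}
\item[(1)] $\HH^2(G)\leq(1+o(1))\,\CC_d(n,x)$, and
\item[(2)] $G$ mixes in time $t_*/x$.
\end{enumerate}
\end{theorem}

\subsection{The model}

Put $\omega=\sqrt{\log L}$. We may assume that $x\geq\omega/\sqrt L$, since raising $x$ to this value strengthens (2) and changes $\CC_d(n,x)$ by $o(\log L)$. Fix a small $\eta>0$ with $(1+\eta)^2\bar x<1$, and set
$$x'=(1+\eta)^2x,\qquad y=\max\{x',x_0\},\qquad\sigma=x'/y,\qquad u=F(y).$$
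Then $u=\Theta(1)$, $1-e^{-u^2}=y$, and $\sigma u=F(x')$. The core will hold about a fraction $\sigma$ of the vertices, and will produce entropy at a fraction $y$ of the maximal rate. Further, set
\begin{gather*}
h=\lceil u\sqrt{\beta L}\rceil,\qquad s=2^h,\qquad p=u\sqrt{\beta/L},\qquad b=2\Big\lceil\frac{\omega\sqrt L}{2\sigma}\Big\rceil,\\
T=\frac{L}{\nu\beta x},\qquad k=\Big\lceil\frac{(1+\eta)L}{\nu\beta y}\Big\rceil,\qquad R=\Big\lfloor\frac14\log_dL\Big\rfloor .
\end{gather*}
We will use the relations
\begin{equation}\label{eq:par}
k=\Theta(L),\qquad\frac k\sigma=\frac{(1+o(1))T}{1+\eta},\qquad b\leq L+2,\qquad b=\Theta\Big(\frac{\omega T}{\sqrt L}\Big),\qquad\omega=o(R).
\end{equation}

\begin{definition}\label{def:model} (Core--pocket model)
\begin{enumerate}
\item[1)] (Core) Let $B$ be a graph on $s$ vertices given by Fact \ref{fac:base}.
\item[2)] (Pocket) Take a graph on $b$ vertices given by Fact \ref{fac:base}, and delete an edge $a_1a_2$ that lies on a cycle. Call the result $J$.
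\item[3)] (Base) Choose a set $W$ of $\lfloor s(1-\sigma)/(\sigma b)\rfloor$ edges of $B$ at pairwise distance at least $R$. Replace each $vw\in W$ by a new copy of $J$ together with the edges $va_1$ and $a_2w$. Call the result $B'$.
\item[4)] (Labels) Let $\Gamma=\mathbb F_2^q$, where $2^L\leq2^q|V(B')|<2^{L+1}$. Choose a set $M\subseteq E(B)$ of marked edges, and a label $\xi(e)\in\Gamma$ for each $e\in M$. If a marked edge $vw$ was replaced, give its label to $va_1$. All other edges of $B'$ have label $0$.
\item[5)] (Lift) The graph $G$ has vertex set $V(B')\times\Gamma$. For each edge $vw$ of $B'$ and each $z\in\Gamma$, it has an edge from $(v,z)$ to $(w,z+\xi(vw))$.
\end{enumerate}
\end{definition}

Note that
\begin{equation}\label{eq:W}
|W|\leq\frac{s}{\omega\sqrt L},\qquad(1-o(1))\frac s\sigma\leq|V(B')|\leq\frac s\sigma .
\end{equation}
The set $W$ can be chosen greedily, because each chosen edge excludes only $O(d^R)=O(L^{1/4})$ others. The graphs $B'$ and $G$ are simple and $d$-regular. The set $M$ and the labels are chosen below.

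Let $(Y_t)$ be the walk on $B'$. Let $\tau_0$ be the first time it is in $V(B)$, and let $\tau_{i+1}$ be the time of the first jump after $\tau_i$ that lands in $V(B)$. Put $U_i=Y_{\tau_i}$, and call the passage from $U_{i-1}$ to $U_i$ a {\it move}. A move either {\it crosses} an edge of $B$, possibly through a pocket, or is a {\it bounce}, which enters a pocket and returns to the same vertex.

\begin{theorem}\label{thm:fund} (Basic properties of the core--pocket model)
\begin{enumerate}
\item[(1)] There is an integer $k_0$ such that, uniformly over the starting vertices in $B'$, the law of $U_{k_0}$ is within $1/s$ of uniform on $V(B)$, and $\Pr[\tau_{k_0+k}\leq T]=1-o(1)$.
\item[(2)] $\Delta_{B'}(T)=o(1)$.
\item[(3)] There is a set $M$ with $|M|\leq(1+o(1))pds/2$ for which the following holds. Start the walk uniformly in $V(B)$, and let $S$ be the set of marked edges crossed an odd number of times in the first $k$ moves. Then some event $\mathcal G$ of probability $1-o(1)$ satisfies
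$$\sum_{S_0\subseteq M}\Pr[\mathcal G,\ S=S_0]^2\leq2^{-(1+\eta-o(1))L}.$$
\end{enumerate}
\end{theorem}

Theorem \ref{thm:fund} is proved in Appendix B.

\subsection{Optimality of the model}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $M$ from Theorem \ref{thm:fund}(3).

For (1). Use as modules the sets $V(B)\times\{z\}$ and the sets $V(J)\times\{z\}$, for all copies of $J$ and all $z\in\Gamma$. Whatever the labels are, the fraction of edges of $G$ that join different modules is at most
$$\frac{|M|+2|W|}{d|V(B')|/2}\leq(1+o(1))\,\sigma p,$$
by (\ref{eq:W}). Then (\ref{eq:cost}) gives
\begin{equation}\label{eq:Hup}
\HH^2(G)\leq\log b+(1+o(1))\,\sigma(h+pL)\leq(1+o(1))\big(\log L+2F(x')\sqrt{\beta L}\big).
\end{equation}

For (2). We first choose the labels. Consider $k$ moves from a uniform vertex of $B$. A bounce traverses $va_1$ either twice or not at all. So during these moves, the $\Gamma$-coordinate of the walk on $G$ changes by $\xi(S)=\sum_{e\in S}\xi(e)$.

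Let $\Xi$ record $U_0$, $U_k$ and, for each $i,j\in\{1,2\}$, the number of moves that enter a pocket at $a_i$ and leave it from $a_j$. It takes at most $s^2(k+1)^4=2^{o(L)}$ values. For a value $\chi$, put
$$\mu_\chi(S_0)=\Pr[\mathcal G,\ \Xi=\chi,\ S=S_0].$$
Let $|\mu_\chi|$ be the total mass of $\mu_\chi$, and let $\hat\mu_\chi$ be its image on $\Gamma$ under $\xi$. Choose the labels independently and uniformly. Two distinct sets then have the same image with probability $2^{-q}$, so
$$\E_\xi\sum_{z\in\Gamma}\big(\hat\mu_\chi(z)-2^{-q}|\mu_\chi|\big)^2\leq\sum_{S_0}\mu_\chi(S_0)^2\leq2^{-(1+\eta-o(1))L}.$$
Since $q\leq L$, the Cauchy--Schwarz inequality gives
$$\E_\xi\sum_\chi\sum_z\big|\hat\mu_\chi(z)-2^{-q}|\mu_\chi|\big|\leq2^{-(\eta/2-o(1))L}.$$
Fix labels for which the double sum is at most its mean. As $\Pr[\mathcal G]=1-o(1)$, we get
\begin{equation}\label{eq:hash}
\E\,\big\|{\rm Law}(\xi(S)\mid\Xi)-{\rm Unif}(\Gamma)\big\|=o(1).
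\end{equation}

Now start the walk on $G$ at an arbitrary vertex. Its first coordinate is the walk $(Y_t)$. Define $S$ and $\Xi$ from the moves $k_0+1,\dots,k_0+k$. By Theorem \ref{thm:fund}(1), Equation (\ref{eq:hash}) still holds.

Let $\mathcal F$ be generated by $\Xi$, the time $\tau_{k_0+k}$, and the trajectory of $Y$ up to $\tau_{k_0}$ and from $\tau_{k_0+k}$ on. We claim that the law of $S$ given $\mathcal F$ equals its law given $\Xi$. Given $U_{k_0},\dots,U_{k_0+k}$, the durations of these moves are independent. A move that enters no pocket lasts an exponential time of mean $1$. All pockets are copies of $J$, so the duration of any other move has a law that depends only on its terminals $a_i,a_j$. These terminals are determined by the two ends of the move, since $W$ is a matching. Hence the conditional law of $\tau_{k_0+k}-\tau_{k_0}$ depends only on $\Xi$. The claim now follows from the strong Markov property at $\tau_{k_0}$ and $\tau_{k_0+k}$.

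On the event $\{\tau_{k_0+k}\leq T\}\in\mathcal F$, we have $X_T=(Y_T,Z+\xi(S))$, where $Y_T$ and $Z$ are $\mathcal F$-measurable. By (\ref{eq:hash}) and Theorem \ref{thm:fund}(1), the law of $X_T$ is within $o(1)$ of ${\rm Law}(Y_T)\otimes{\rm Unif}(\Gamma)$. By Theorem \ref{thm:fund}(2), it is within $o(1)$ of uniform on $V(G)$. This holds uniformly in the starting vertex, which also shows that $G$ is connected. Since $T\leq t_*/x$, statement (2) holds.

Finally, $F(x')=(1+O(\eta))F(x)$ in (\ref{eq:Hup}). Letting $\eta\to0$ slowly enough as $L\to\infty$ completes the proof.
\end{proof}

\section{The Fastest Resistor Graphs}\label{sec:fastest}

We now read off the two ends of the trade-off. The first result shows that the obstruction of Li and Pan for expanders does not extend even to graphs with the best possible mixing time.

\begin{theorem} (Resistor graphs at the Ramanujan speed) Fix $d\geq3$.
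\begin{enumerate}
\item[(1)] For every $f(n)\to\infty$, there is a sequence of $d$-regular graphs that mixes in time $(1+o(1))t_*$ and has $\theta(G)\geq1-f(n)/\sqrt{\log n}$.
\item[(2)] Every sequence of $d$-regular graphs that mixes in time $(1+o(1))t_*$ has $(1-\theta(G))\sqrt{\log n}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $x<1$, Theorem \ref{thm:upper} gives $(1-\theta(G))\sqrt{\log n}\leq2F(x)\sqrt\beta+o(1)$. Letting $x\to1$ slowly enough proves (1). For (2), Theorem \ref{thm:lower} applies with every fixed $x<1$, and $F(x)\to\infty$ as $x\to1$.
\end{proof}

The second result concerns graphs whose structure entropy has the same order as that of trees and grids.

\begin{theorem}\label{thm:loglog} (Mixing time of the graphs with $\HH^2(G)=O(\log\log n)$)
Fix $d\geq3$ and $c>1$, and let
$$T_c=\frac{2\kappa d}{(c-1)(d-2)\sqrt{\log(d-1)}}\cdot\frac{\log^{3/2}n}{\log\log n}.$$
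\begin{enumerate}
\item[(1)] Some sequence of $d$-regular graphs with $\HH^2(G)\leq(c+o(1))\log\log n$ mixes in time $T_c$.
\item[(2)] If a sequence of $d$-regular graphs with $\HH^2(G)\leq(c+o(1))\log\log n$ mixes in time $T$, then $T\geq(1-o(1))T_c$.
\item[(3)] If a graph, regular or not, has a partition $\PP$ with $\HH^\PP(G)=O(\log\log n)$ in which every module has volume $\log^{O(1)}n$, then $t_{\rm mix}=\Omega\big((\log n/\log\log n)^2\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x=t_*/T_c$ and large $n$, we have $\CC_d(n,x)=c\log\log n$. So (1) follows from Theorem \ref{thm:upper}, taking for $x(L)$ the largest value of $t_*/T_c$ over $2^L\leq n<2^{L+1}$. Statement (2) follows from Theorem \ref{thm:lower} with $x=\min\{t_*/T,1/2\}$.

In (3), we have $\log(2m/\vol(V_j))\sim\log n$ for every $j$, and hence $\sum_jg_j/2m=O(\log\log n/\log n)$. The degrees are polylogarithmic, so $\HH^1(G)\sim\log n$. Lemmas \ref{lem:fano} and \ref{lem:exit} then give
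$$(3/4-o(1))\log n\leq t_{\rm mix}\cdot O\big((\log\log n)^2/\log n\big).$$
The theorem follows.
\end{proof}

Li and Pan \cite{LP2018} showed that if $\HH^2(G)=O(\log\log n)$, then modules of polylogarithmic size and small conductance cover all but an arbitrarily small fraction of the volume. Theorem \ref{thm:loglog} shows that the remaining fraction matters: it can lower the mixing time from $\log^{2-o(1)}n$ to $\log^{3/2-o(1)}n$.

\section{Conclusions and Discussion}\label{sec:con}

We determined, up to a factor $1+o(1)$, the least two-dimensional structure entropy of a regular graph of fixed degree that mixes in a given time $T\geq(1+\delta)t_*$. Measured by the security index, speed is cheap: mixing within a fixed factor greater than $1$ of the optimal time costs $\Theta(1/\sqrt{\log n})$. Measured by structure entropy, the same speed raises the optimum from order $\log\log n$ to order $\sqrt{\log n}$.

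The sharp constant is proved for regular graphs, and for mixing to distance $o(1)$. For irregular graphs, or for a fixed distance, we have only the lower bound of Theorem \ref{thm:general}, with no claim about its constant. That theorem also gives $\HH^K(G)=\Omega(\log^{1+1/K}n/t_{\rm mix})$ for bounded degree and fixed $K$. We have not shown that this is tight for $K\geq3$.

\section*{Appendix A: Probabilistic Tools}

The first fact is Gibbs' inequality.

\begin{fact}\label{fac:code}
Suppose that, given $X_0$, a random variable $Z$ is determined by a sequence of symbols whose end can be recognized. Suppose that the costs $c$ of the possible next symbols, given $X_0$ and the earlier symbols, always satisfy $\sum2^{-c}\leq1$. Then $H(Z|X_0)$ is at most the expected total cost.
\end{fact}

The next fact comes from lifting the walk to the $d$-regular tree \cite[Section 2.1]{LuP2016}. There, each jump increases the distance from the root with probability at least $(d-1)/d$, with equality away from the root.

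\begin{fact}\label{fac:tree}
Erase all backtracking from the trajectory of the random walk on a $d$-regular graph, $d\geq3$, up to time $t$, in discrete or continuous time. The law of the remaining length $D_t$ depends only on $d$ and $t$. Given this length, what remains is a uniformly random non-backtracking walk from the starting vertex. Moreover $\E|D_t/t-\nu|\to0$, and in discrete time $\Pr[D_t\leq\nu t-z]\leq e^{-z^2/2t}$ for $z\geq0$.
\end{fact}

\begin{fact}\label{fac:base}
For fixed $d\geq3$ and even $s\to\infty$, there is a simple $d$-regular graph on $s$ vertices such that
\begin{enumerate}
\item[(i)] all adjacency eigenvalues except the largest have absolute value at most $2\sqrt{d-1}+o(1)$, and
\item[(ii)] at most $\sqrt s$ vertices lie on cycles of length at most $\sqrt{\log s}$.
\end{enumerate}
\end{fact}

\begin{proof}
A uniformly random $d$-regular graph satisfies (i) with probability $1-o(1)$, by Friedman's theorem \cite{F2008}. In the configuration model, the expected number of cycles of length $j\leq\sqrt{\log s}$ is at most $(2d)^j$, and the graph is simple with probability $\Omega(1)$ \cite{W1999}. Markov's inequality gives (ii) with probability $1-o(1)$.
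\end{proof}

\begin{fact}\label{fac:nb}
In a graph satisfying (i), let $A_j(v,w)$ be the number of non-backtracking walks of length $j$ from $v$ to $w$, and let $\ell_0=\lfloor\log_{d-1}s\rfloor$. There is $\zeta=1+o(1)$ such that, for all $v$ and all $j\geq0$,
$$\sum_w\Big(\frac{A_j(v,w)}{(d-1)^j}\Big)^2\leq7(j+1)^2\zeta^{2j}(d-1)^{-\min\{j,\ell_0\}}.$$
\end{fact}

\begin{proof}
The case $j=0$ is trivial. For $j\geq1$, we have \cite{ABLS2007}
$$A_j=(d-1)^{j/2}\Big(\mathsf U_j-\frac{\mathsf U_{j-2}}{d-1}\Big)\Big(\frac{A_1}{2\sqrt{d-1}}\Big),$$
where $\mathsf U_j$ is the Chebyshev polynomial of the second kind and $\mathsf U_{-1}=0$. For $\zeta\geq1$ and $|z|\leq(\zeta+\zeta^{-1})/2$, we have $|\mathsf U_j(z)|\leq(j+1)\zeta^j$. Separating the constant eigenvector gives
$$\sum_wA_j(v,w)^2\leq\frac{d^2(d-1)^{2j-2}}{s}+4(j+1)^2\zeta^{2j}(d-1)^j .$$
The fact follows, since $(d-1)^{\ell_0}\leq s$.
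\end{proof}

For the following standard facts, see \cite{LePe2017}. Here $R_{\rm eff}$ is the electrical resistance, which is unrelated to the resistance of Li and Pan.

\begin{fact}\label{fac:elec}
In a connected graph with $m$ edges:
\begin{enumerate}
\item[(i)] $(f(v)-f(w))^2\leq R_{\rm eff}(v,w)\sum_{v'w'\in E}(f(v')-f(w'))^2$ for every function $f$.
\item[(ii)] The expected time to reach $w$ from $v$ is at most $2mR_{\rm eff}(v,w)$.
\item[(iii)] If the degrees are bounded and the conductance is $\Omega(1)$, then the spectral gap is $\Omega(1)$, and hence $R_{\rm eff}(v,w)=O(1)$ for all $v,w$.
\item[(iv)] (Kac's formula) If the walk starts from $\pi$ conditioned on a set $A$, the expected time of its first jump that lands in $A$ is $1/\pi(A)$.
\end{enumerate}
\end{fact}

\section*{Appendix B: Proof of Theorem \ref{thm:fund}}

\begin{proof}[Proof of Theorem \ref{thm:fund}]
We begin with the pockets. Deleting $a_1a_2$ removes at most one edge from each cut and leaves at least one. So $J$ has conductance $\Omega(1)$, and all effective resistances in $J$ are $O(1)$. By Fact \ref{fac:elec}(ii), the time to leave a pocket from any of its vertices has mean $O(b)$. By the Markov property, its second moment is then $O(b^2)$.

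A walk that enters a pocket from either side leaves on the other side with probability $\gamma=1/(2+R^J_{\rm eff}(a_1,a_2))=\Omega(1)$. Hence $(U_i)$ has the symmetric transition matrix
$$Q=P_B+\frac{1-\gamma}{d}\,\mathcal L_W,$$
where $P_B$ is the matrix of the simple random walk on $B$, and $\mathcal L_W$ is the combinatorial Laplacian of the matching $W$. As quadratic forms, $Q\succeq P_B$ and $I-Q\succeq\gamma(I-P_B)$. So the nontrivial eigenvalues of $Q$ have absolute value at most a constant $\lambda<1$, and
\begin{equation}\label{eq:Q}
|Q^i(v,w)-1/s|\leq\lambda^i .
\end{equation}

\medskip
For (1). Choose $k_0=\Theta(\sqrt L)$ with $\lambda^{k_0}\leq s^{-2}$. The statement about $U_{k_0}$ follows from (\ref{eq:Q}).

Any $R$ consecutive states $U_i$ meet at most one edge of $W$. Once that edge is met, the expected number of visits to its ends among these states is at most $\sum_{i<R}2(1/s+\lambda^i)=O(1)$. So the first $k_0$ moves enter $O(k_0/R)$ pockets in expectation. By (\ref{eq:par}), from every starting vertex,
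\begin{equation}\label{eq:burn}
\E\,\tau_{k_0}=O(b+k_0+bk_0/R)=o(T).
\end{equation}

Next, suppose that $U_0$ is uniform, and put $\delta_i=\tau_i-\tau_{i-1}$. By Kac's formula, $\E\delta_i=|V(B')|/s\leq1/\sigma$. Also,
$$\E\delta_i^2=O(1+b^2|W|/s)=O(b/\sigma).$$
Let $g(v)=\E[\delta_1\mid U_0=v]$. For $j>i$, the conditional mean of $\delta_j$ given the walk up to $\tau_i$ is $(Q^{j-i-1}g)(U_i)$. Hence ${\rm Cov}(\delta_i,\delta_j)\leq\lambda^{j-i-1}\Var(\delta_1)$. The duration of $k$ moves thus has mean at most $k/\sigma$ and variance $O(kb/\sigma)=o(T^2)$. By (\ref{eq:par}) and Chebyshev's inequality, it is at most $T/(1+\eta)+o(T)$ with probability $1-o(1)$. Applying this after $\tau_{k_0}$, and using (\ref{eq:burn}), proves (1).

\medskip
For (2). We first show that $B'$ has spectral gap $\Omega(1/b)$. For a function $f$ on $B'$, let $\mathcal D$ be the sum of the squared differences of $f$ over the edges of $B'$. For $e=vw\in W$, let $\mathcal D_e$ be the part of $\mathcal D$ from the edges that replace $e$. By Fact \ref{fac:elec}(i),
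$$(f(z)-f(v))^2=O(\mathcal D_e)\quad\text{for $z=w$ and for all $z$ in the pocket of $e$.}$$
Let $\bar f$ be the mean of $f$ on $V(B)$. The spectral gap of $B$ now gives $\sum_{v\in V(B)}(f(v)-\bar f)^2=O(\mathcal D)$. The pocket of $e$ adds $O\big(b\mathcal D_e+b(f(v)-\bar f)^2\big)$ to the corresponding sum over $V(B')$. That sum is therefore $O(b\mathcal D)$, as required.

Let $T_1=\lfloor T/2\rfloor$, and let $P'_t$ be the transition matrix of $Y$. It is doubly stochastic, and $P'_t\leq eP'_{t'}$ entrywise whenever $t\leq t'\leq t+1$. Also, $\Pr[U_{k_0}=v]\leq2/s$ for every $v$. Splitting according to $i=\lfloor\tau_{k_0}\rfloor$, we find that for every $z$,
$$\Pr[\tau_{k_0}<T_1,\ Y_{T_1}=z]\leq\sum_{i=0}^{T_1-1}\frac{2e}{s}\sum_{v\in V(B)}P'_{T_1-i}(v,z)\leq\frac{eT}{s}.$$
By (\ref{eq:burn}), this measure has total mass $1-o(1)$. Its density with respect to the uniform distribution on $B'$ is at most $eT/\sigma=L^{O(1)}$. In the remaining time, the $\ell^2$ distance of the density from its mean shrinks by a factor $e^{-\Omega(T/b)}=e^{-\Omega(\sqrt L/\omega)}$. This proves (2).

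\medskip
For (3). From $U_0,\dots,U_k$, erase first the bounces and then all backtracking. We obtain a non-backtracking walk $\mathbf w=(w_0,\dots,w_\ell)$ in $B$, which crosses each edge with the same parity as before. We define $\mathcal G$ as the intersection of four events.

\smallskip
(a) {\it There are at most $\sqrt L$ bounces.} By (\ref{eq:W}), their expected number is at most $2k|W|/s=O(\sqrt L/\omega)$. So (a) has probability $1-o(1)$.

A sequence $U_0,\dots,U_k$ is determined by its set of bounce times and by the walk in $B$ left when the bounces are erased. If that walk has length $t$, the sequence has probability at most $s^{-1}d^{-t}$. Hence, for every set $\mathcal W$ of non-backtracking walks,
\begin{equation}\label{eq:dom}
\Pr[\text{(a)},\ \mathbf w\in\mathcal W]\leq(k+1)^{\sqrt L}\max_{k-\sqrt L\leq t\leq k}{\Pr}_t[\mathbf w\in\mathcal W],
\end{equation}
where $\Pr_t$ refers to $t$ steps of the simple random walk on $B$ from a uniform start. In particular, by Fact \ref{fac:tree}, the probability that (a) holds and $\mathbf w$ equals a given walk of length $\ell$ is at most $2^{o(L)}(d-1)^{-\ell}$.

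\smallskip
(b) {\it $\ell\geq\nu k-L^{0.9}$.} By (\ref{eq:dom}) and Fact \ref{fac:tree}, the probability that (a) holds and (b) fails is at most $(k+1)^{\sqrt L}e^{-\Omega(L^{0.8})}=o(1)$.

\smallskip
(c) {\it $\mathbf w$ is a simple path.} Except with probability $(k+1)/\sqrt s=o(1)$, no $U_i$ lies on a cycle of length at most $\sqrt h$. Except with probability $k^2(1/s+\lambda^{\sqrt h})=o(1)$, we have $U_i\neq U_j$ whenever $j-i>\sqrt h$. Assume both, and lift $U_0,\dots,U_k$ to the universal covering tree of $B$. The lift visits every vertex of the geodesic between its ends, and this geodesic projects to $\mathbf w$. A repeated vertex of $\mathbf w$ would give $i<j$ such that $U_i=U_j$ but their lifts differ. The edges crossed between $U_i$ and $U_j$ would then contain a cycle of length at most $j-i\leq\sqrt h$, which is excluded.

\smallskip
(d) Let $t_1<\dots<t_N$ be the indices $t$ for which $w_{t-1}w_t$ is marked. Put $t_0=0$, $t_{N+1}=\ell$, $\ell_0=\lfloor h/\beta\rfloor$, and
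$$\Lambda=\sum_{i=0}^N\min\{t_{i+1}-t_i,\ \ell_0\}.$$
The last event is that
\begin{equation}\label{eq:marks}
N\leq L^{0.6}\qquad\text{and}\qquad\beta\Lambda\geq(1+\eta)L-L^{0.95}.
\end{equation}
Mark each edge of $B$ with probability $p$, independently of the other edges and of the walk. Condition on a walk satisfying (b) and (c). The marks along $\mathbf w$ are then independent, and $\E N\leq pk=O(\sqrt L)$. Moreover, $\Lambda$ is at least the number of $t\in(\ell_0,\ell]$ for which one of the indices $t-\ell_0,\dots,t-1$ is marked. Since $p\ell_0=u^2+O(L^{-1/2})$ and $1-e^{-u^2}=y$, this number has mean
$$(\ell-\ell_0)\big(1-(1-p)^{\ell_0}\big)\geq\nu ky-O(L^{0.9})\geq\frac{(1+\eta)L}{\beta}-O(L^{0.9}).$$
Its variance is at most $2\ell_0\ell=O(L^{3/2})$, because the conditions for $t$ and $t'$ are independent when $|t-t'|\geq\ell_0$. So (\ref{eq:marks}) holds with probability $1-o(1)$. Also $|M|\leq(1+o(1))pds/2$ with probability $1-o(1)$. By averaging, we can fix a set $M$ of this size for which $\Pr[\mathcal G]=1-o(1)$.

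\smallskip
It remains to bound the sum of squares. On $\mathcal G$, the set $S$ consists exactly of the $N$ marked edges of $\mathbf w$. Let $\mathbf t=(t_0,\dots,t_{N+1})$ range over the sequences as in (d) that satisfy (\ref{eq:marks}) and $t_{N+1}\leq k$. There are $2^{o(L)}$ of them. For $\mathbf v=(v_0,\dots,v_{N+1})\in V(B)^{N+2}$, put
$$\Pi(\mathbf t,\mathbf v)=\prod_{i=0}^N\frac{A_{t_{i+1}-t_i}(v_i,v_{i+1})}{(d-1)^{t_{i+1}-t_i}}.$$
The product of the numerators bounds the number of non-backtracking walks of length $t_{N+1}$ with $w_{t_i}=v_i$ for all $i$. By the remark after (\ref{eq:dom}),
$$\Pr[\mathcal G,\ S=S_0]\leq2^{o(L)}\sum_{(\mathbf t,\mathbf v)}\Pi(\mathbf t,\mathbf v),$$
where the sum is over the pairs in which $N=|S_0|$ and $v_1,\dots,v_N$ lists one endpoint of each edge of $S_0$, in some order. This sum has at most $2^{o(L)}s^2(2N)^N=2^{o(L)}$ terms. Each pair $(\mathbf t,\mathbf v)$ occurs for at most $d^N=2^{o(L)}$ sets $S_0$. The Cauchy--Schwarz inequality therefore gives
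$$\sum_{S_0}\Pr[\mathcal G,\ S=S_0]^2\leq2^{o(L)}\max_{\mathbf t}\sum_{\mathbf v}\Pi(\mathbf t,\mathbf v)^2 .$$
Summing over $v_{N+1},v_N,\dots,v_0$ in turn and using Fact \ref{fac:nb}, we get
$$\sum_{\mathbf v}\Pi(\mathbf t,\mathbf v)^2\leq s\big(7(k+1)^2\big)^{N+1}\zeta^{2k}\,2^{-\beta\Lambda}\leq2^{-(1+\eta-o(1))L}.$$
This completes the proof of Theorem \ref{thm:fund}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACKM2019} N. Agarwal, K. Chandrasekaran, A. Kolla and V. Madan. On the expansion of group-based lifts. {\it SIAM J. Discrete Math.} 33, 2019.

\bibitem{AV1988} A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. {\it Commun. ACM} 31, 1988.

\bibitem{ABLS2007} N. Alon, I. Benjamini, E. Lubetzky and S. Sodin. Non-backtracking random walks mix faster. {\it Commun. Contemp. Math.} 9, 2007.

\bibitem{BHSS2023} Z. Baran, J. Hermon, A. \v{S}arkovi\'c and P. Sousi. Phase transition for random walks on graphs with added weighted random matching. arXiv:2306.13077.

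\bibitem{C1993} R. Cypher. Theoretical aspects of VLSI pin limitations. {\it SIAM J. Comput.} 22, 1993.

\bibitem{F2008} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. {\it Mem. Amer. Math. Soc.} 195, 2008.

\bibitem{HO2021} J. Hermon and S. Olesker-Taylor. Cutoff for almost all random walks on abelian groups. arXiv:2102.02809.

\bibitem{HSS2022} J. Hermon, A. Sly and P. Sousi. Universality of cutoff for graphs with an added random matching. {\it Ann. Probab.} 50, 2022.

\bibitem{ILL1989} R. Impagliazzo, L. A. Levin and M. Luby. Pseudo-random generation from one-way functions. {\it Proc. STOC}, 1989.

\bibitem{JMOPT2021} F. G. Jeronimo, T. Mittal, R. O'Donnell, P. Paredes and M. Tulsiani. Explicit abelian lifts and quantum LDPC codes. arXiv:2112.01647.

\bibitem{KV1983} V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: boundary and entropy. {\it Ann. Probab.} 11, 1983.

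\bibitem{LePe2017} D. A. Levin and Y. Peres. {\it Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.

\bibitem{LP2016} A. Li and Y. Pan. Structural information and dynamical complexity of networks. {\it IEEE Trans. Inform. Theory} 62, 2016.

\bibitem{LP2018} A. Li and Y. Pan. Structure entropy and resistor graphs. arXiv preprint, January 2018.

\bibitem{LuP2016} E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. {\it Geom. Funct. Anal.} 26, 2016. arXiv:1507.04725.

\bibitem{LS2010} E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. {\it Duke Math. J.} 153, 2010.

\bibitem{OT2012} S. Oveis Gharan and L. Trevisan. Approximating the expansion profile and almost optimal local graph clustering. {\it Proc. FOCS}, 2012.

\bibitem{W1999} N. C. Wormald. Models of random regular graphs. In {\it Surveys in Combinatorics}, Cambridge University Press, 1999.

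\end{thebibliography}

\end{document}
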